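# When Does Outcome-Blind Selection of a Subpopulation Prevent Deliberate Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Investigators who generalize a treatment effect often choose the target subpopulation after inspecting covariates and treatment assignments. Withholding the outcomes at this stage is widely regarded as a safeguard against deliberate bias. We determine how much protection it gives. Suppose that the propensity score, the baseline outcome and the conditional treatment effect have smoothness $\alpha$, $\beta$ and $\gamma\ge\beta$ in $d$ dimensions. For a known source covariate density, we find the minimax error under outcome-blind selection at every level of smoothness, up to logarithmic factors. The root-$n$ rate survives arbitrary blind selection if and only if $\alpha+\beta\ge d/2$ and $\beta\gamma\ge d^2/4$. The second condition is needed even in a randomized trial with a known participation probability. When both inequalities are strict, a least squares interval that uses no knowledge of the densities is valid after every blind selection. Its variance does not exceed the bound given by the generalizability score.

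*Key words*: Average treatment effect; Generalizability; Minimax rate; Outcome blinding; Post-selection inference.

## 1. Introduction

A treatment effect learned in one population is often needed in another (Cole and Stuart, 2010; Dahabreh and others, 2020). If the two overlap poorly, it is common to report the effect for only part of the target. Building on Crump and others (2009), Chen, Chen and Yu (2021) introduced a generalizability score whose sublevel sets have the smallest efficiency bound among subpopulations of a given size. Their analyst fits the score, may choose a cut-off from a plot, and may replace the resulting set by a tree (Traskin and Small, 2011). The efficiency bound concerns a fixed set, whereas the reported set depends on the data.

The usual justification is that these choices are made without the outcomes. Rubin (2007, 2008) made this separation of design from analysis a general principle of causal inference, and Chen, Chen and Yu (2021) simplify their score in order to follow it. However, Fisher (2020) showed that a blinded analyst who knows how covariates predict outcomes can bias an analysis by exploiting chance imbalances. That work is the closest to ours in motivation. It leaves a basic question: is this a weakness of particular estimators, or of blinding itself? Sample splitting (Stensrud, 2026) and simultaneous intervals (Khan and Ugander, 2022) restrict what the analyst may see or choose. Intervals that condition on the design (Armstrong and Kolesár, 2021) are protected against blind selection, but their root-$n$ theory requires outcome regressions with more than $d/2$ derivatives.

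Minimax theory covers the two extremes. Robins and others (2008, 2009) obtained rates for a prespecified average effect. Selection with full access to the data amounts to estimating the conditional effect function. Rates for that problem are due to Gao and Han (2020), Kennedy and others (2024) and, under global losses, Liu and Neykov (2026). To our knowledge, no rate is known for the intermediate case that is recommended in practice.

This paper determines that rate. A single formula covers prespecified, blind and unblinded selection, and it accounts for the richness of the analyst's choices. Under unrestricted blind selection the rate has four regimes, and root-$n$ estimation requires the *geometric mean* of the baseline and effect smoothness to be at least $d/2$. Below this threshold, a blinded analyst can defeat every estimator while retaining 99% of the target sample. Above it, under the usual condition on confounding, the precision promised by the generalizability score is available after any blind selection.

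Section 2 formulates the problem and explains why blinding can fail. Section 3 gives the minimax bound and the efficient interval. Section 4 specializes to randomized trials, and Section 5 discusses limitations. All proofs are in Section 6.

## 2. Preliminaries

### 2.1 Notations and assumptions

The source sample consists of $n$ independent copies $(X_i,A_i,Y_i)$ of a covariate vector in $\mathcal X=[0,1]^d$, a binary treatment and an outcome. An independent target sample consists of $n$ independent covariate vectors $Z_j$. The densities of $X_i$ and $Z_j$ are $p$ and $q$, so the participation probability is $\rho=p/(p+q)$. The propensity score is $\pi(x)=\mathbb P(A=1\mid X=x)$, and
$$Y=\mu(X)+A\,\theta(X)+\xi,\qquad \mathbb E(\xi\mid X,A)=0 .$$
Under unconfoundedness and exchangeability between the populations, $\theta$ is their common conditional average treatment effect.

Let $\|\cdot\|_t$ be the Hölder norm of order $t$, which bounds the derivatives up to order $\lceil t\rceil-1$ and the Hölder constants of the highest ones. Let $\|\cdot\|_0$ be the supremum norm. Fix $\epsilon\in(0,1/2)$ and $L>0$.

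**Assumption 1 (Overlap).** $\epsilon\le p,q\le1/\epsilon$ and $\epsilon\le\pi\le1-\epsilon$.

**Assumption 2 (Smoothness).** The norms $\|\pi-1/2\|_\alpha$, $\|\mu\|_\beta$ and $\|\theta\|_\gamma$ are at most $L$. Here $\alpha\ge0$, $0\le\beta\le\gamma<\infty$, $\alpha+\beta>0$ and $\gamma>0$. The value $\alpha=\infty$ means that $\pi$ is constant, as in a randomized trial.

**Assumption 3 (Errors).** $\mathbb E(\xi^4\mid X,A)\le3$. The constant only fixes the scale.

For $B\subset\mathcal X$, let $n_B$ be the number of $Z_j$ in $B$. Following Theorem 1 of Chen, Chen and Yu (2021), we measure error relative to
$$\tilde\theta_B=\frac1{n_B}\sum_{j:Z_j\in B}\theta(Z_j).$$
When the errors have constant variance $\sigma^2$, their generalizability score is
$$\kappa(x)=\frac{1-\rho(x)}{\rho(x)}\,\frac{\sigma^2}{\pi(x)\{1-\pi(x)\}} .$$
The empirical form of their variance bound for a fixed $B$ is
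$$v(B)=\frac1{n_B^{2}}\sum_{j:Z_j\in B}\kappa(Z_j).$$

The analyst chooses a set $\widehat B$ from a *menu* $\mathcal B$ of Borel sets with Vapnik–Chervonenkis dimension at most $k\in\{1,2,\dots,\infty\}$. The value $k$ may depend on $n$, and $k=\infty$ means no restriction. We call $\mathcal D=\{(X_i,A_i,Z_i):i\le n\}$ the *design*. A selector is

- *prespecified* if it does not depend on the data;
- *blind* if it is a function of $\mathcal D$;
- *unblinded* if it may also depend on the outcomes.

Fix $\eta\in(0,1)$, the smallest fraction of the target that may be reported. Let $\mathcal P$ contain the distributions that satisfy Assumptions 1–3 with a given source density $p$. For each type of selector, the minimax risk is
$$R_n=\sup_{\mathcal B}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \sup_{\widehat B}\ \mathbb E_P\Big[\,|\hat\theta_{\widehat B}-\tilde\theta_{\widehat B}|\ \mathbb 1\{n_{\widehat B}\ge\eta n\}\Big].$$
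The estimator $\hat\theta_B$ is any function of $B$ and all the data, and it is fixed before selection. The supremum over pairs $(P,\widehat B)$ requires the guarantee to hold whatever the analyst knows about the population.

### 2.2 Impact of outcome-blind selection

We first give an informal explanation. In a trial with $\pi=1/2$ and $p=q$, the error of the inverse probability weighted estimator on $B$ contains a multiple of
$$\frac1n\sum_{i:X_i\in B}(2A_i-1)\mu(X_i).$$
For a prespecified $B$, this term is centered. A blinded analyst who knows $\mu$ can nevertheless compute it. By forming $k$ cells and deleting those with unfavorable imbalance, the analyst moves it by an amount of order $(k/n)^{1/2}$.

Regression adjustment replaces $\mu$ by the error of a fitted baseline. The blinded analyst can predict only the bias of this fit given the design. It therefore pays to fit the baseline on cells that contain few observations, where the bias is about $n^{-\beta/d}$. It also pays to smooth the estimated effect, which prevents the analyst from exploiting small cells. With $J$ cells for the effect, the approximation error is $J^{-\gamma/d}$ and the exploitable imbalance is $n^{-\beta/d}(J/n)^{1/2}$. Both are $o(n^{-1/2})$ when
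$$n^{d/(2\gamma)}\ll J\ll n^{2\beta/d}.$$
Such a $J$ exists when $\beta\gamma>d^2/4$. We now show that no estimator improves on this threshold.

## 3. Methodology

### 3.1 Minimax bound

Let $b=\min(\beta,1)$. For $0<r\le1$, define
$$\delta(r)=\min\{n^{-1/d},r^{1/(\alpha+\beta)}\},\qquad M(r)=n^2\delta(r)^d,\qquad K(r)=\min\{k,r^{-d/\gamma}\}.$$
Comparing individuals within distance $\delta(r)$ keeps the confounding bias below $r$, and there are about $M(r)$ such pairs. The quantity $K(r)$ is the effective number of choices. The size of the variation that the analyst can see within a pair is
$$s(r)=\begin{cases}0&\text{for prespecified selection},\\ \delta(r)^b\,n^{-(\beta-b)/d}&\text{for blind selection},\\ 1&\text{for unblinded selection}.\end{cases}$$
Let $r_n$ be the smallest $r\in(0,1]$ such that
$$M(r)\,r^2\ \ge\ \max\{1,\ s(r)^2K(r)\}.\tag{3.1}$$

**Theorem 1.** *Suppose that $\gamma\ge d/2$, or that $k=\infty$ and selection is blind or unblinded. There is a constant $C$, not depending on $n$ or $k$, such that the following hold for all large $n$.*

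*(a) $R_n\le r_n(\log n)^C$.*

*(b) There is a menu of dimension at most $k$, whose sets are formed by deleting cells of a fixed grid, with the following property. For every estimator, some $P\in\mathcal P$ and some selector of the given type satisfy*
$$\mathbb P\big\{n_{\widehat B}\ge\eta n,\ \ |\hat\theta_{\widehat B}-\tilde\theta_{\widehat B}|\ge r_n(\log n)^{-C}\big\}\ge1/7 .$$

*Hence $R_n$ equals $r_n$ up to a power of $\log n$.*

Part (b) also applies to the midpoint of a confidence interval. A uniformly valid 95% interval therefore cannot be uniformly shorter than $r_n(\log n)^{-C}$.

For prespecified selection, (3.1) gives the rate of Robins and others (2009). For unblinded selection with $k=\infty$, it gives the rate of Kennedy and others (2024). The blind rate lies between them.

**Corollary 1.** *Under blind selection with $k=\infty$, we have $r_n=n^{-e^*}$. If $\beta\ge d/2$, then $e^*=1/2$. Otherwise*
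$$e^*=\min\left\{\frac12,\ \ \frac{2}{2+\frac d{\alpha+\beta}},\ \ \frac{1+\frac{2\beta}d}{2+\frac d\gamma},\ \ \frac{2+\frac{2(\beta-b)}d}{2+\frac d\gamma+\frac{d-2b}{\alpha+\beta}}\right\}.$$
*In particular, $e^*=1/2$ if and only if*
$$\alpha+\beta\ge d/2\qquad\text{and}\qquad\beta\gamma\ge d^2/4 .\tag{3.2}$$

The first two exponents arise without any selection. The third is the cost of exploiting chance imbalance. The fourth appears when confounding forces the use of unusually close pairs, so that fewer imbalances are averaged. For $\alpha=0$ and $\gamma\le1$, the fourth exponent agrees with the noise-free term in Gao and Han (2020). They anticipated a change of behavior at $\beta=1$ in a model with unknown densities. In our model, this change is expressed through $b$.

### 3.2 Generalizability score and inference after blind selection

When both inequalities in (3.2) are strict, ordinary least squares suffices. Put $D_0=\lceil\gamma\rceil$ and $D_1=D_0+\lceil\alpha\rceil$, with $D_1=D_0$ if $\alpha=\infty$. Take two dyadic grids with side lengths
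$$g\asymp\{(\log n)^2/n\}^{1/d},\qquad h\asymp n^{-t/d},\qquad\text{where }\ \frac d{2\gamma}<t<\min\Big(1,\frac{2\beta}d\Big).$$
Using the whole source sample, regress $Y$ on two groups of regressors:

- piecewise polynomials of degree $D_1$ on the $g$-grid;
- $A$ times piecewise polynomials of degree $D_0$ on the $h$-grid.

The second group gives an estimate $\hat\theta(\cdot)$. Its average over the $Z_j$ in $B$ has the form $\hat\theta_B=\sum_i l_i(B)Y_i$. Set $\widehat{\rm se}_B^2=\hat\sigma^2\sum_il_i(B)^2$, where $\hat\sigma^2$ is the mean squared residual. This is a varying-coefficient version of the series estimator studied by Donald and Newey (1994) and Cattaneo and others (2018).

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\alpha>0$, $\alpha+\beta>d/2$ and $\beta\gamma>d^2/4$. Let $p$ and $q$ be continuous and unknown, and let $\operatorname{Var}(\xi\mid X,A)=\sigma^2>0$. For every sequence of blind selectors with $\mathbb P(n_{\widehat B}\ge\eta n)\to1$:*

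*(a) $(\hat\theta_{\widehat B}-\tilde\theta_{\widehat B})/\widehat{\rm se}_{\widehat B}$ converges in distribution to $N(0,1)$;*

*(b) $\widehat{\rm se}^2_{\widehat B}\le\{1+o_P(1)\}\,v(\widehat B)$.*

The selector need not be stable or converge to a limit. It may use a misspecified score, a cut-off chosen by eye, or a tree of any size. The proof is uniform over distributions whose densities share a modulus of continuity and whose $\sigma^2$ is bounded below. If either inequality in (3.2) fails, Theorem 1(b) rules out a uniform result of this kind for every estimator.

## 4. Randomized Trials

In a trial, the value of blinding can be stated as a gain in sample size. Define
$$\psi_k(N)=\min\{(k/N)^{1/2},\ N^{-\gamma/(2\gamma+d)}\}.$$

**Corollary 2.** *Let $\alpha=\infty$ and $\gamma\ge d/2$. Up to a power of $\log n$, the minimax risks are as follows.*

| Selection | Minimax risk | $d=10$, $\beta=2$, $\gamma=5$, $k=\infty$ |
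|---|---|---|
| Prespecified | $n^{-1/2}$ | $n^{-0.50}$ |
| Blind | $n^{-1/2}+\psi_k(n^{1+2\beta/d})$ | $n^{-0.35}$ |
| Unblinded | $\psi_k(n)$ | $n^{-0.25}$ |

For the error caused by selection, blinding multiplies the sample size by $n^{2\beta/d}$. This is the factor familiar from control variates in Monte Carlo integration (Bakhvalov, 1959). A blinded analyst may therefore use a menu of dimension $n^{2\beta/d}$ with no loss of rate. If the baseline is merely bounded, blinding does not improve the rate at all.

When $p\equiv1$, the lower bound uses $q\equiv1$ and $\pi\equiv1/2$, so the generalizability score is known and constant. The harmful selection then satisfies $v(\widehat B)\le\eta^{-1}\min_Bv(B)$. With $\eta=0.99$, it would look almost optimal by that criterion.

Trials admit a simple remedy, because their score can be estimated without the treatment labels.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $\pi$ is a known constant and $\gamma>d/2$. If selectors may depend only on the source and target covariates, then $R_n=O(n^{-1/2})$ for every $\beta\ge0$ and every $k$.*

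## 5. Discussion

Outcome blinding protects an analysis only in combination with assumptions on the outcome model or limits on the analyst's choices. Theorem 1 gives the trade-off between the two. Under the conditions of Theorem 2, the analyst can be given complete freedom, provided that the estimator is fixed in advance, uses the whole source sample and undersmooths the baseline. Otherwise one can restrict the menu or, in a trial, withhold the treatment labels as well.

The results have several limitations. The bounds in Theorem 1 match only up to logarithmic factors, and its upper bound uses the source density. The tuning parameters depend on the smoothness. Assumption 1 places the analysis in a region where the score is bounded. Finally, the estimand is the effect among the selected target individuals. An average over a selected region of the target population involves an additional sampling error that we have not studied.

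## 6. Supplementary Materials

### 6.1 Conventions

Put $\lambda=\log n$ and take $n$ large. Constants $c,C>0$ may change from line to line, and $x\lesssim y$ means $x\le C\lambda^Cy$. A $g$-cell is a cube of the grid with side $g$. Approximation errors such as $g^\alpha$ are zero when $\alpha=\infty$. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance matrix.

In the proof of Theorem 1, $r,\delta,M,K,s$ denote the values at $r_n$, and $s_0=\delta^bn^{-(\beta-b)/d}\le1$. Inequality (3.1) fails for $r<n^{-1/2}$ and holds at $r=n^{-c}$ for small $c$. Thus $n^{-1/2}\le r\le n^{-c}$ and $1\le M\le n$, and by continuity (3.1) is an equality. Moreover,
$$Mr^{d/\gamma}\ge1,\qquad\text{and hence}\qquad r^{1/\gamma}\ge n^{-1/d}.\tag{6.1}$$
For $\gamma\ge d/2$, this follows from $Mr^2\ge1$. In the remaining cases, (3.1) gives $Mr^{d/\gamma}\ge s^2/r^2$, which suffices if $s\ge r$. If $s<r$, then selection is blind and $\delta=n^{-1/d}$, since otherwise $s\ge\delta^\beta\ge\delta^{\alpha+\beta}=r$. Then $M=n$ and $r>n^{-\beta/d}\ge n^{-\gamma/d}$, which gives (6.1).

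We repeatedly use a standard consequence of the matrix Chernoff inequality (Tropp, 2012).

**Local least squares.** Let $g\asymp(\lambda^2/n)^{1/d}$ and fix a degree. Take either the source sample or the controls in half of it. With probability at least $1-n^{-2}$, every $g$-cell contains of order $\lambda^2$ of these points, and the Gram matrix of the monomials rescaled to that cell has eigenvalues of order $\lambda^2$. On this event, the cellwise least squares fit reproduces polynomials. Its value at any point is a linear combination of $O(\lambda^2)$ responses with weights $O(\lambda^{-2})$.

### 6.2 Proof of Theorem 1(a)

The estimator uses a second-order statistic of the kind developed by Robins and others (2008) and Kennedy and others (2024). We apply it to differences of residuals from an undersmoothed baseline fit, so that it varies little with the design.

**Step 1: the estimator.** Let $\delta_1$, $g$ and $h$ be the largest powers of $1/2$ not exceeding $\delta$, $(\lambda^2/n)^{1/d}$ and $\lambda^{4/d}r^{1/\gamma}$, respectively. By (6.1), $\delta_1\le g\le h$ and $Mh^d\ge c\lambda^4$.

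From the controls in the first half of the source sample, compute the least squares fit $\hat\mu$ of degree $D_0$ on the $g$-cells. Put $c_*=\epsilon(1-\epsilon)$, $T=\lceil\lambda/c_*\rceil$ and $m=\lfloor\epsilon nh^d/(8T)\rfloor$.

Consider the event that the local least squares property holds and that every $h$-cell contains at least $2Tm$ second-half individuals and at most $Cnh^d$ target individuals. Its probability is at least $1-n^{-1}$. Outside it we report zero, which adds at most $L/n$ to the risk. On it, we condition on the target covariates, the first-half design and the $h$-cell labels of the second half. The data in different $h$-cells are then independent.

Fix an $h$-cell $H$, and let $P_H$ be the source law conditional on $X\in H$. Let $\phi$ be a vector of polynomials forming an $L_2(P_H)$-orthonormal basis for degree $D_0$, so that $|\phi|\le C$. Let $\Pi$ be the $L_2(P_H)$ projection onto piecewise polynomials of degree $D_1$ on the $\delta_1$-cells. With $N=(h/\delta_1)^d$, its kernel satisfies
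$$|\Pi(x,x')|\le CN\,\mathbb 1\{x,x'\text{ lie in the same }\delta_1\text{-cell}\}.$$
Using only their indices, form disjoint groups $I_1,I_1',\dots,I_T,I_T'$ of $m$ second-half individuals in $H$. For a function $u$ of one observation, define
$$U_t(u)=\frac1{m^2}\sum_{i\in I_t}\sum_{j\in I_t'}A_i\,\phi(X_i)\,\Pi(X_i,X_j)\,(u_i-u_j).$$
Starting from $\vartheta_0=0$, compute
$$\vartheta_t=\vartheta_{t-1}+U_t\big(Y-\hat\mu(X)-A\phi(X)^\top\vartheta_{t-1}\big),\qquad t=1,\dots,T.$$
Set $\hat\theta=\phi^\top\vartheta_T$ on $H$, and let $\hat\theta_B$ be the average of $\hat\theta(Z_j)$ over $Z_j\in B$.

**Step 2: moments of $U_t$.** Because $\Pi$ preserves constants, a function $u=u(X)$ satisfies
$$\mathbb EU_t(u)=\mathbb E_H\big[\{\pi\phi-\Pi(\pi\phi)\}(u-\Pi u)\big].\tag{6.2}$$
Also $\mathbb EU_t(\xi)=0$ and $\mathbb EU_t(A\phi^\top\vartheta)=Q\vartheta$, where
$$Q=\mathbb E_H(\pi\phi\phi^\top)-\mathbb E_H\{\Pi(\pi\phi)\Pi(\pi\phi)^\top\}.$$
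A projection decreases norms, so $I\succeq Q\succeq\mathbb E_H\{\pi(1-\pi)\phi\phi^\top\}\succeq c_*I$.

Each $\delta_1$-cell has $P_H$-probability of order $1/N$. A summand of $U_t(u)$ therefore has second moment at most $CN\,\mathbb E_Hu^2$. Its conditional mean given either observation has second moment at most $C\,\mathbb E_Hu^2$. The variance formula for two-sample U-statistics gives
$$\operatorname{Var}U_t(u)\le C\Omega\,\mathbb E_Hu^2,\qquad\Omega=\frac1m+\frac N{m^2}\le\frac{C\lambda^2}{Mh^d}\to0 .\tag{6.3}$$
We may subtract from $u$ any function that is constant on $\delta_1$-cells, since this leaves $U_t(u)$ unchanged.

**Step 3: the error in one cell.** Let $\bar\mu=\mathbb E(\hat\mu\mid\mathcal D)$ and $f=\mu-\bar\mu$. On a $g$-cell, $f$ is a Taylor remainder of $\mu$ minus a polynomial bounded by $Cg^\beta$. That polynomial has gradient $O(g^{\beta-1})$. The remainder also has gradient $O(g^{\beta-1})$ if $\beta>1$, and it is $\beta$-Hölder if $\beta\le1$. Hence $f$ varies by at most $C\delta_1^bg^{\beta-b}\lesssim s_0$ within a $\delta_1$-cell.

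The range of $\Pi$ contains $\bar\mu$, $\hat\mu$ and the products of $\phi$ with cellwise Taylor polynomials of $\pi$. Thus (6.2) gives $|\mathbb EU_t(f)|\le C\delta^{\alpha+\beta}\le Cr$.

On $H$, write $\theta=\phi^\top\vartheta^*+\varrho$ with $|\vartheta^*|\le C$ and $|\varrho|\le Ch^\gamma\lesssim r$. By linearity, $\vartheta_T-\vartheta^*=e_H^{\rm des}+e_H^{\rm noi}$. Each term is the final value of a recursion
$$e_t=e_{t-1}-U_t(A\phi^\top e_{t-1})+U_t(u).$$
For $e_H^{\rm des}$, we have $u=f+A\varrho$ and $e_0=-\vartheta^*$. For $e_H^{\rm noi}$, we have $u=\xi-(\hat\mu-\bar\mu)$ and $e_0=0$, and we first condition on $\hat\mu$ as well.

Suppose that $|\mathbb EU_t(u)|\le x$ and $\operatorname{Var}U_t(u)\le\Omega y^2$. Each step uses new observations, so
$$|\mathbb Ee_t|\le(1-c_*)^t|e_0|+Cx,$$
$$\operatorname{Var}e_t\le(1-c_*)^2\operatorname{Var}e_{t-1}+C\Omega\big(\operatorname{Var}e_{t-1}+|\mathbb Ee_{t-1}|^2+y^2\big).$$
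For large $n$, $(1-c_*)^2+C\Omega\le1-c_*$. Since $(1-c_*)^T\le1/n$, it follows that
$$\operatorname{Var}e_T\le C\Omega\,(|e_0|^2/n+x^2+y^2).$$
For the design term, $x\lesssim r$ and $y\lesssim r+s_0$. For the noise term, $x=0$ by (6.2), and $y^2$ has bounded expectation over $\hat\mu$. Therefore
$$|\mathbb Ee_H^{\rm des}|\lesssim r,\qquad\operatorname{Var}e_H^{\rm des}\lesssim r^2+\frac{s_0^2}{Mh^d},\qquad\mathbb E|e_H^{\rm noi}|^2\lesssim\frac1{Mh^d}.\tag{6.4}$$

**Step 4: selection.** If $n_B\ge\eta n$, then
$$\hat\theta_B-\tilde\theta_B=\sum_Hw_H(B)^\top(e_H^{\rm des}+e_H^{\rm noi})+O(h^\gamma),\qquad w_H(B)=\frac1{n_B}\sum_{Z_j\in B\cap H}\phi(Z_j),$$
and $|w_H(B)|\le Ch^d$. The means $\mathbb Ee_H^{\rm des}$ contribute $\lesssim r$, uniformly in $B$.

Let $\varepsilon_H$ be independent centered vectors with $\mathbb E|\varepsilon_H|^2\le y^2$. For a fixed $B$,
$$\mathbb E\Big|\sum_Hw_H(B)^\top\varepsilon_H\Big|\le Ch^{d/2}y.\tag{6.5}$$
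Over the sets of the menu with $n_B\ge\eta n$,
$$\mathbb E\sup_B\Big|\sum_Hw_H(B)^\top\varepsilon_H\Big|\le Cy\min\{1,(k\lambda h^d)^{1/2}\}.\tag{6.6}$$
The first bound in the minimum is the triangle inequality. For the second, the menu cuts out at most $(n+1)^k$ subsets of the target sample by Sauer's lemma. After symmetrization, each sum is conditionally sub-Gaussian with variance proxy $Ch^{2d}\sum_H|\varepsilon_H|^2$, and the finite maximal inequality applies.

For prespecified selection, apply (6.5) to both centered terms. By (6.4), the risk is $\lesssim r+M^{-1/2}$. For unblinded selection, apply (6.6) to both, which gives $\lesssim r+(K/M)^{1/2}$.

For blind selection, apply (6.6) only to the design term. Given $\mathcal D$, the set $\widehat B$ is fixed. The $e_H^{\rm noi}$ are then independent and centered, because they are linear in disjoint sets of errors. The noise term thus has second moment at most $Ch^{2d}\sum_H\mathbb E|e_H^{\rm noi}|^2\lesssim1/M$. The risk is
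$$\lesssim r+s_0(K/M)^{1/2}+M^{-1/2}.$$
By (3.1), all three bounds are $\lesssim r$. ∎

### 6.3 Proof of Theorem 1(b)

Take $q\equiv1$ and standard normal errors independent of the design. Since (3.1) is an equality, one of three cases holds.

1. $Mr^2=1$. Put $s_*=1$ and $J=1$.
2. Selection is unblinded and $Mr^2=K>1$. Put $s_*=1$ and $J=\lfloor K^{1/d}\rfloor^d$.
3. Selection is blind and $Mr^2=s_0^2K>1$. Put $s_*=s_0$ and $J=\lfloor K^{1/d}\rfloor^d$.

In case 3 we have $\beta<d/2$. Otherwise $n^{-1/2}$ would satisfy (3.1), and we would be in case 1.

Take a subcube of $\mathcal X$ with volume $(1-\eta)/2$, and divide it into $J$ cubes $H_\ell$ of side $h$. By (6.1),
$$h\ge cr^{1/\gamma}\ge cn^{-1/d},\qquad Mh^dr^2\le Cs_*^2.\tag{6.7}$$
In case 1 the menu is $\{\mathcal X\}$. Otherwise it consists of the $2^J$ sets formed by deleting some of the $H_\ell$, so its dimension is at most $J\le k$.

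Let $\varphi_\ell$ be rescaled copies of a fixed smooth nonzero function with values in $[0,1]$, supported in the concentric cubes of side $h/2$. For $\omega\in\{-1,1\}^J$ and a large constant $C_1$, put
$$\theta_\omega=\tau\sum_\ell\omega_\ell\varphi_\ell,\qquad\tau=r\lambda^{-C_1}.$$
Then $\|\theta_\omega\|_\gamma\le C\tau h^{-\gamma}\to0$. In cases 1 and 2, let $\mathbf y$ be the vector of outcomes. In case 3, let it be the vector of *noise-free* outcomes $\mu(X_i)+A_i\theta(X_i)$.

**Lemma 1.** *For large $C_1$, there is a prior on $(\omega,\pi,\mu)$ with the following properties. The vector $\omega$ is uniform, and $P\in\mathcal P$ with probability $1-o(1)$. For any two values of $\omega$ that differ in one coordinate, the corresponding mixture laws of $\{(X_i,A_i)_{i\le n},\mathbf y\}$ have total variation distance $o(1)$, uniformly.*

We first deduce the theorem by Assouad's argument (Tsybakov, 2009). In cases 1 and 2, put $\check\theta_B=\hat\theta_B$. In case 3, let $\check\theta_B$ be the smallest conditional median of $\hat\theta_B$ given $\mathcal D$ under $P$. The error law is fixed, so in every case $\check\theta_B$ is a function of $(\mathcal D,\mathbf y)$ that does not otherwise depend on $P$. Let $\hat\omega$ minimize $\max_B|\check\theta_B-\tilde\theta_B(\omega')|$ over $\omega'$.

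Put $m_\ell=n^{-1}\sum_j\varphi_\ell(Z_j)$. With probability $1-o(1)$, we have $\sum_\ell m_\ell\ge c$ and $n_B\ge\eta n$ for the whole menu. Condition on such target covariates. By Lemma 1, $\mathbb P(\hat\omega_\ell\ne\omega_\ell)\ge1/2-o(1)$ for every $\ell$. The variable
$$\Lambda=\sum_\ell m_\ell\mathbb 1\{\hat\omega_\ell\ne\omega_\ell\}\Big/\sum_\ell m_\ell$$
lies in $[0,1]$, so $\mathbb P(\Lambda\ge1/4)\ge1/3-o(1)$.

Let $u=\theta_{\hat\omega}-\theta_\omega$. Deleting the cells where $u$ is negative isolates its positive part, and conversely. In case 1 no deletion is needed. Hence
$$2\tau\Lambda\sum_\ell m_\ell=\frac1n\sum_j|u(Z_j)|\le2\max_B|\tilde\theta_B(\hat\omega)-\tilde\theta_B(\omega)|\le4\max_B|\check\theta_B-\tilde\theta_B(\omega)|.$$
For each $P$, let $\widehat B$ attain the last maximum. It is constant in case 1 and a function of the data in case 2. In case 3 it is blind, because for fixed $P$ the vector $\mathbf y$ is a function of $\mathcal D$. In that case, with conditional probability at least $1/2$, $\hat\theta_{\widehat B}$ is at least as far from $\tilde\theta_{\widehat B}$ as its median is.

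Averaged over the prior, the event that $n_{\widehat B}\ge\eta n$ and the error is at least $c\tau$ therefore has probability at least $1/6-o(1)$. Some $P\in\mathcal P$ gives it probability at least $1/7$. ∎

**Proof of Lemma 1.** Distances between covariates are in the maximum norm.

*Step 1: a Gaussian mask.* In cases 1 and 2, put $W=0$ and $s_i=1$, and let $\mathbf v$ be the vector of errors.

In case 3, the baseline must play the role of noise. Let $\chi$ be smooth, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. With independent standard normal vectors $\zeta_{jz}\in\mathbb R^{d+1}$, define
$$W(x)=\lambda^{-2}\sum_{j=0}^{\lceil10\lambda\rceil}2^{-j\beta}\sum_{z\in\mathbb Z^d}\chi(2^jx-z)\,\zeta_{jz}^\top\begin{pmatrix}1\\2^jx-z\end{pmatrix}.$$
Only polynomially many coefficients matter, so all are $O(\lambda^{1/2})$ with probability $1-o(1)$. On that event $\|W\|_\beta\le C\lambda^{-1/2}$. Put $\mathbf v=(W(X_i))_i$.

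In all cases, let $d_i\le d_i'$ be the distances from $X_i$ to its two nearest source neighbors. In case 3, put $s_i=d_i^{\,b}(d_i')^{\beta-b}$. With probability $1-o(1)$, all $d_i\ge n^{-3}$. We claim that, given such covariates, every $\Delta\in\mathbb R^n$ satisfies
$${\rm TV}(\mathbf v+\Delta,\mathbf v)\le C\lambda^2\Big(\sum_i\Delta_i^2/s_i^2\Big)^{1/2}.\tag{6.8}$$
Shifting a standard normal vector changes its law in total variation by at most the length of the shift. This proves (6.8) in cases 1 and 2.

In case 3, let $t_i=d_i$ if $\beta\le1$ and $t_i=d_i'$ otherwise. Choose $j$ with $t_i/6<2^{-j}\le t_i/3$, and $z$ within distance one of $2^jX_i$. The support of term $(j,z)$ contains no source point except $X_i$ and possibly its nearest neighbor. Some affine function of $2^jx-z$, with coefficients $O(t_i/d_i)$, equals one at $X_i$ and zero at that neighbor. Thus a shift of $\zeta_{jz}$ of length at most
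$$C\lambda^2t_i^{-\beta}(t_i/d_i)|\Delta_i|=C\lambda^2|\Delta_i|/s_i$$
adds $\Delta_i$ to $W(X_i)$ and changes no other coordinate of $\mathbf v$. Each $(j,z)$ is used at most twice, which proves (6.8).

Next, in all three cases,
$$\mathbb E\big(s_i^{-2}\mathbb 1\{d_i<2\delta\}\mid X_i\big)\le\frac{CM}{ns_*^2},\tag{6.9}$$
and the indicator may be dropped if $\delta=n^{-1/d}$. To see this, note that $\mathbb P(d_i\le t\mid X_i)\le Cnt^d$, which settles cases 1 and 2. It also gives $\mathbb E(d_i^{-y}\mid X_i)\le Cn^{y/d}$ for fixed $0\le y<d$. In case 3, $s_i\ge d_i^\beta$ and $2\beta<d$, which proves the version without the indicator. With the indicator, sum over the possible nearest neighbors $i'$. Given $X_i$, the distance to $X_{i'}$ is independent of the distance to the nearest remaining point. The sum is at most
$$Cn\,\delta^{d-2b}\,n^{2(\beta-b)/d}=\frac{CM}{ns_0^2}.$$

*Step 2: the case $\delta=n^{-1/d}$.* Take $\pi=1/2$ and $\mu=W$. Flipping $\omega_\ell$ shifts $\mathbf y$ by a vector with $|\Delta_i|\le2\tau\mathbb 1\{X_i\in H_\ell\}$. By (6.7)–(6.9) and Jensen's inequality, the total variation distance is at most
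$$o(1)+C\lambda^2(\tau^2Mh^d/s_*^2)^{1/2}\le o(1)+C\lambda^{2-C_1}.$$

*Step 3: the prior when $\delta<n^{-1/d}$.* Now $\alpha<\infty$ and $\delta^{\alpha+\beta}=r$. We add confounding so that isolated individuals carry no information about $\omega$.

Put $\delta_2=\delta/\lambda^2$ and $a=\delta_2^\alpha\lambda^{-C_2}$. Choose a smooth $\psi$, supported in $(-1,1)^d$, with $\sum_z\psi(\cdot-z)^2=1$. Let
$$G(x)=\sum_{z\in\mathbb Z^d}\zeta_z\,\psi(x/\delta_2-z),$$
where the $\zeta_z$ are new independent standard normal variables. Each $G(x)$ is standard normal.

Let $\Gamma$ be the increasing map that carries $N(0,1)$ to $\frac12N(-a,1)+\frac12N(a,1)$. It is odd and satisfies $|\Gamma(y)-y|\le a$, so $\Gamma(y)^2-y^2\le2a|\Gamma(y)|$. Therefore
$$\Gamma'(y)=\frac{\exp[\{\Gamma(y)^2-y^2+a^2\}/2]}{\cosh\{a\Gamma(y)\}}\le4 .$$
Differentiating this identity repeatedly bounds each higher derivative by a polynomial in $|y|$, uniformly in $a\le1$. Define
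$$F=\Gamma(G),\qquad\pi={\rm logistic}(2aF),\qquad\mu=W-\frac{\theta_\omega}2\Big(1+\frac Fa\Big).$$
With probability $1-o(1)$, derivatives of $F$ of each fixed order $j$ are at most $C\lambda^C\delta_2^{-j}$. Since $h\ge\delta_2$,
$$\|\pi-\tfrac12\|_\alpha\le C\lambda^Ca\delta_2^{-\alpha},\qquad\|\mu-W\|_\beta\le C\lambda^C\frac{\tau}{a\delta_2^\beta}=C\lambda^{C+C_2+2(\alpha+\beta)-C_1}.$$
Both tend to zero if we choose $C_2$, and then $C_1$, large enough. Thus $P\in\mathcal P$ with probability $1-o(1)$. The law of the design does not depend on $\omega$, and
$$\mathbf y_i=\mathbf v_i+\frac{\theta_\omega(X_i)}{2a}N_i,\qquad N_i=a(2A_i-1)-F(X_i).\tag{6.10}$$

*Step 4: coupling given the design.* Join two source individuals if their distance is below $2\delta_2$, and call the connected components clusters. Put $j=\lceil\lambda\rceil$. Counting spanning trees, the probability that some cluster has at least $j$ members is at most
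$$\binom nj j^{j-2}(C\delta_2^d)^{j-1}\le Cn\,(Cn\delta_2^d)^{j-1}\to0 .$$
Otherwise all clusters have diameter at most $2\lambda\delta_2<h/2$, so each meets the support of at most one $\varphi_\ell$.

Different clusters involve disjoint sets of the $\zeta_z$. Given the design, these sets are independent of each other and of $\mathbf v$. Fix $\ell$. We construct a copy $N'$ of $N$, with the same conditional law, cluster by cluster. On clusters that miss the support of $\varphi_\ell$, put $N'=N$. The other clusters are of two kinds.

If the cluster is a single individual $i$, Bayes' rule shows that $F(X_i)$ given the design is $N\{a(2A_i-1),1\}$. Hence $N_i$ is standard normal, and we put $N_i'=-N_i$.

For a larger cluster, let $\nu$ be the conditional law of its coefficients and let $\nu_0$ be the standard normal law. Up to a constant, $\log(d\nu/d\nu_0)$ is the sum over the cluster of $\log{\rm logistic}\{2a(2A_i-1)F(X_i)\}$. Its gradient has length at most $8a\lambda$. The Gaussian transportation inequality (Talagrand, 1996) and logarithmic Sobolev inequality (Gross, 1975) state that
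$$\mathcal W_2(\nu,\nu_0)^2\le2\,{\rm KL}(\nu,\nu_0)\le\int\Big|\nabla\log\frac{d\nu}{d\nu_0}\Big|^2d\nu,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. Because $\nu_0$ is symmetric, $\nu$ is within $16a\lambda$ of its reflection. So there are $\zeta,\zeta'\sim\nu$ with $\mathbb E|\zeta+\zeta'|^2\le(16a\lambda)^2$. Define $N'$ from $\zeta'$. Since $\Gamma$ is odd and 4-Lipschitz,
$$|N_i+N_i'|\le2a+4|\zeta+\zeta'|.$$

Use $N$ in (6.10) under $\omega$, and use $N'$ after flipping $\omega_\ell$. Given the design, the difference $\Delta$ between the two shifts of $\mathbf v$ is independent of $\mathbf v$, and
$$\mathbb E(\Delta_i^2\mid\mathcal D)\le C\lambda^2\tau^2\,\mathbb 1\{X_i\in H_\ell,\ d_i<2\delta\}.$$
Apply (6.8) given the coupled variables, and average using (6.9) and (6.7). The total variation distance is at most
$$o(1)+C\lambda^3(\tau^2Mh^d/s_*^2)^{1/2}\le o(1)+C\lambda^{3-C_1}=o(1).\qquad∎$$

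### 6.4 Proofs of Corollaries 1 and 2

The condition $M(r)r^2\ge1$ reads $\min\{nr^2,\ n^2r^{2+d/(\alpha+\beta)}\}\ge1$, which gives the first two exponents. For $\beta<d/2$, we have $d-2b>0$, so under blind selection
$$M(r)/s(r)^2=\min\big\{n^{1+2\beta/d},\ n^{2+2(\beta-b)/d}\,r^{(d-2b)/(\alpha+\beta)}\big\}.$$
Requiring this to be at least $r^{-2-d/\gamma}$ gives the last two.

For any $\beta$, the value $r=n^{-1/2}$ satisfies (3.1) exactly when $M(r)=n$ and $n^{-2\beta/d+d/(2\gamma)}\le1$. These conditions are (3.2), and they hold if $\beta\ge d/2$.

If $\alpha=\infty$, then $M=n$ and $s$ does not depend on $r$. Thus $r_n=n^{-1/2}$ when $s=0$, and $r_n=\max\{n^{-1/2},\psi_k(n/s^2)\}$ otherwise. ∎

### 6.5 Proof of Theorem 2

The regression separates over $h$-cells. Fix a cell $H$ with $m_H$ source individuals. Define $\phi$, $\vartheta^*$, $\varrho$ and $w_H(B)$ as in Section 6.2; the choice of basis does not affect the estimator. Let $\Phi$ have rows $\phi(X_i)^\top$, and put
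$$\Psi={\rm diag}(A)\Phi,\qquad\Psi_0={\rm diag}(\pi)\Phi,\qquad E=\Psi-\Psi_0.$$
Let $R$ project onto the orthogonal complement of the baseline regressors. It depends only on the covariates, and the fitted coefficient is
$$\hat\vartheta_H=(\Psi^\top R\Psi)^{-1}\Psi^\top RY.$$

The following bounds hold simultaneously over cells with probability tending to one. By the local least squares property, the entries of $R\Psi_0$ are $O(g^\alpha)$ and those of $R\mu$ are $O(g^\beta)$. Given the covariates, an entry of $(I-R)E$ is a sum of $O(\lambda^2)$ independent centered terms of size $O(\lambda^{-2})$. Hoeffding's inequality makes all these entries $O(\lambda^{-1/2})$. Thus $R\Psi=E+o(1)$ entrywise.

Since $nh^d\asymp n^{1-t}$, Bernstein's inequality and uniform continuity now give
$$\Psi^\top R\Psi=nh^dp_H\pi_H(1-\pi_H)\{I+o(1)\},\qquad\sum_{Z_j\in H}\phi(Z_j)\phi(Z_j)^\top=nh^dq_H\{I+o(1)\},\tag{6.11}$$
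where $p_H,q_H,\pi_H$ are values at the center of $H$. Also $m_H\asymp nh^d$, and $|w_H(B)|\le Ch^d$ whenever $n_B\ge\eta n$.

*Bias.* We have
$$\mathbb E(\hat\vartheta_H\mid\mathcal D)-\vartheta^*=(\Psi^\top R\Psi)^{-1}\big\{E^\top R\mu+(R\Psi_0)^\top R\mu+(R\Psi)^\top(A\varrho)\big\}.$$
The last two terms in braces are $O(m_Hg^{\alpha+\beta})$ and $O(m_Hh^\gamma)$. Given the covariates, the first has second moment $O(m_Hg^{2\beta})$. Summing absolute values over cells,
$$\sup_{B:\,n_B\ge\eta n}|\mathbb E(\hat\theta_B\mid\mathcal D)-\tilde\theta_B|=O_P\big\{h^\gamma+g^{\alpha+\beta}+g^\beta(nh^d)^{-1/2}\big\}=o_P(n^{-1/2}).\tag{6.12}$$
The three terms are negligible because $t>d/(2\gamma)$, $\alpha+\beta>d/2$ and $t<2\beta/d$, respectively.

*Normality.* By (6.11) and the bounded entries of $R\Psi$, we have $\max_i|l_i(B)|\le C/n$. The regression reproduces a constant effect, so $\sum_il_i(B)A_i=1$ and hence $\sum_il_i(B)^2\ge1/n$.

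Given $\mathcal D$, the weights $l_i(\widehat B)$ are fixed. The Berry–Esseen theorem therefore gives a normal approximation to the standardized sum $\sum_il_i(\widehat B)\xi_i$, with error $O(n^{-1/2})$. There are $o(n)$ regressors, the approximation error tends uniformly to zero, and $n^{-1}\sum_i\xi_i^2\to\sigma^2$ in probability. Hence $\hat\sigma^2$ is consistent. Together with (6.12), this proves (a).

*Variance.* The second part of (6.11) implies
$$|w_H(B)|^2\le\{1+o(1)\}\,n_B^{-2}\,n_{B\cap H}\,nh^dq_H.$$
Consequently, uniformly in $B$,
$$\sum_il_i(B)^2=\sum_Hw_H(B)^\top(\Psi^\top R\Psi)^{-1}w_H(B)\le\frac{1+o(1)}{n_B^2}\sum_H\frac{n_{B\cap H}\,q_H}{p_H\pi_H(1-\pi_H)}.$$
The right-hand side is $\{1+o(1)\}v(B)/\sigma^2$, which proves (b). ∎

### 6.6 Proof of Proposition 1

Given all covariates, the variables $(A_i-\pi)Y_i/\{\pi(1-\pi)\}$ are independent, with means $\theta(X_i)$ and bounded variances. Fit them by local least squares of degree $D_0$ with $g\asymp(\lambda^2/n)^{1/d}$, and average the fit over $Z_j\in B$.

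With probability at least $1-n^{-1}$, the local least squares property holds and each cell contains $O(\lambda^2)$ target individuals. Report zero otherwise. On that event, for every $B$ with $n_B\ge\eta n$, each response has weight $O(1/n)$ and the conditional bias is $O(g^\gamma)=o(n^{-1/2})$. The selector is fixed given the covariates, so the risk is $O(n^{-1/2})$. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* **89**, 1141–1177.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. Translated in *Journal of Complexity* **31** (2015), 502–516.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34**, 277–301.

Chen, R., Chen, G. and Yu, M. (2021). A generalizability score for aggregate causal effect. arXiv:2106.14243.

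Cole, S. R. and Stuart, E. A. (2010). Generalizing evidence from randomized clinical trials to target populations. *American Journal of Epidemiology* **172**, 107–115.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* **96**, 187–199.

Dahabreh, I. J., Robertson, S. E., Steingrimsson, J. A., Stuart, E. A. and Hernán, M. A. (2020). Extending inferences from a randomized trial to a new target population. *Statistics in Medicine* **39**, 1999–2014.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* **50**, 30–40.

Fisher, A. (2020). Treatment effect bias from sample snooping: blinding outcomes is neither necessary nor sufficient. arXiv:2007.02514.

Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

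Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* **97**, 1061–1083.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* **52**, 793–816.

Khan, S. and Ugander, J. (2022). Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv:2210.10171.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Rubin, D. B. (2007). The design versus the analysis of observational studies for causal effects. *Statistics in Medicine* **26**, 20–36.

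Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics* **2**, 808–840.

Stensrud, M. J. (2026). Sample splitting for valid statistical inference in target trial emulations. arXiv:2604.26471.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**, 587–600.

Traskin, M. and Small, D. S. (2011). Defining the study population for an observational study to ensure sufficient overlap: a tree approach. *Statistics in Biosciences* **3**, 94–118.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
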